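\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\subhead}[1]{\par\smallskip\noindent{\it #1}}

\begin{document}

\title{On Perlman's Power Comparison of Student's $t^2$-test
and Hotelling's $T^2$-test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For bivariate normal samples of size $N=3$ or $5$, Perlman showed
that at small significance levels a univariate $t^2$-test is more powerful
than Hotelling's $T^2$-test, even if the noncentrality parameter of the latter
is $4$ or $8/3$ times as large, respectively. His proof requires two infinite
families of gamma-function inequalities. This note obtains the full result by
integrating one evident inequality, once for $N=3$ and twice for $N=5$. It is
also shown that two extensions conjectured by Perlman, to all odd $N$ and to a
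range of levels free of the noncentrality parameter, are false.
\end{abstract}

\head{1. Introduction.} The purpose of this note is to give a short proof of
the exact power comparison in Perlman's study [P] of variable selection for
Hotelling's $T^2$-test. Notation is fixed in \S1.1 and the competing tests are
recalled in \S1.2. Perlman's result, and the relation of his proof to the
present one, are discussed in \S1.3.

\subhead{1.1. The noncentral $f$ and beta distributions.} Following [P], write
\[
f_{m,n}(\lambda)=\frac{\chi^2_m(\lambda)}{\chi^2_n},\qquad
b_{m,n}(\lambda)=\frac{\chi^2_m(\lambda)}{\chi^2_m(\lambda)+\chi^2_n},
\]
where the two chi-square variables are independent and $\lambda\ge0$ is the
noncentrality parameter. The central variable $b_{m,n}\equiv b_{m,n}(0)$ has
density
\begin{equation}\label{density}
\phi_{m,n}(b)=\frac{\Gamma(\frac{m+n}2)}{\Gamma(\frac m2)\Gamma(\frac n2)}\,
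b^{\frac m2-1}(1-b)^{\frac n2-1},\qquad 0<b<1.
\end{equation}
If $b^\alpha_{m,n}$ is its upper $\alpha$-quantile, the size-$\alpha$ $f$-test
of $\lambda=0$ has power
\[
\pi_\alpha(\lambda;m,n)=\Pr[\,b_{m,n}(\lambda)>b^\alpha_{m,n}\,],
\]
which is continuous in $\alpha$ and increasing in $\lambda$. Since
$\chi^2_m(\lambda)$ is a Poisson$(\lambda/2)$ mixture of the central variables
$\chi^2_{m+2k}$, the density of $b_{m,n}(\lambda)$ is
\begin{equation}\label{mixture}
e^{-\lambda/2}\sum_{k=0}^\infty\frac{(\lambda/2)^k}{k!}\,\phi_{m+2k,n}(b).
\end{equation}

\subhead{1.2. The $T^2$-test and its univariate competitors.} Take $N\ge3$
independent observations from a bivariate normal distribution with means
$\mu_j$, standard deviations $\sigma_j$, and correlation $\rho$, and put
$\gamma_j=\mu_j/\sigma_j$. The hypothesis $\mu_1=\mu_2=0$ may be tested by
Hotelling's statistic $T^2$, or by the Student statistic $t_j^2$ computed from
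variable $j$ alone. Up to constant factors (see [A, Chapter 5]),
\begin{align*}
t_j^2&\sim f_{1,N-1}(\Lambda_j), &\Lambda_j&=N\gamma_j^2,\\
T^2&\sim f_{2,N-2}(\Lambda),
&\Lambda&=N\,\frac{\gamma_1^2-2\rho\gamma_1\gamma_2+\gamma_2^2}{1-\rho^2}.
\end{align*}
Always $\Lambda\ge\Lambda_j$, but Das Gupta and Perlman [DGP] showed that
$t_j^2$ gives the more powerful test when $\Lambda=\Lambda_j>0$. The question
is how large $\Lambda/\Lambda_j$ may become before this advantage is lost.

\subhead{1.3. Perlman's comparison.} Let
\[
N=2l+1,\qquad \kappa_l=\frac{4l}{2l-1},\qquad l=1,2,\dots,
\]
and consider the inequality
\begin{equation}\label{main}
\pi_\alpha(\lambda;1,2l)>\pi_\alpha(\kappa_l\lambda;2,2l-1).
\end{equation}
Perlman's {\it weak conjecture} [P, Conjecture 4.1] is that for every
$\lambda>0$, \eqref{main} holds for all positive $\alpha$ below some level
$\alpha_l^*(\lambda)\in(0,1)$, at which the two sides are equal. His
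{\it strong conjecture} [P, Conjecture 4.2] adds that this level is free of
$\lambda$. His main result [P, Proposition 4.3] establishes the weak
conjecture for $l=1,2$.

The proof in [P], the only one known to us, compares the slopes of the two
sides of \eqref{main} at $\alpha=0$. After removing an exponential factor, it
multiplies out two power series in $\lambda$ and compares all the resulting
coefficients. This leads to an infinite family of inequalities between
binomial expectations and ratios of gamma functions, which are verified by
separate inductions for $l=1$ and $l=2$.

We borrow from [P] the idea of comparing slopes at $\alpha=0$, but dispense
with the coefficient inequalities. Differentiating a slope with respect to
$\lambda$ simply moves two degrees of freedom from the denominator to the
numerator.\footnote{This rule, \eqref{rule} below, is proved here in one line
but is classical. In terms of Kummer's function $M$ the slope is
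$e^{-\lambda/2}M(\frac{m+n}2,\frac m2,\frac\lambda2)$, and the rule is one of
the differentiation formulas in [DLMF, \S13.3(ii)]. Repeated integration of an
inequality is the familiar device for bounding the sine and cosine by their
Taylor polynomials.} After $l$ steps the two denominators have, formally, $0$
and $-1$ degrees of freedom, and the corresponding functions are visibly $=1$
and $<1$. It remains only to integrate back. This is done in Section 2. The
argument also shows that the two powers do meet at some $\alpha<1$, a point
that is stated in [P] without separate proof.

Section 3, which is not needed for the proof, shows that the weak conjecture
fails for every $l\ge3$ and the strong conjecture for every $l\ge1$.

\head{2. The power comparison for $N=3$ and $N=5$.} The only distribution
theory required is \eqref{density} and \eqref{mixture}.

\head{Proposition 2.1} ([P, Proposition 4.3]){\bf.} Let $l=1$ or $2$ and let
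$\lambda>0$. There exists $\alpha_l^*(\lambda)\in(0,1)$ such that \eqref{main}
holds for $0<\alpha<\alpha_l^*(\lambda)$, while its two sides are equal at
$\alpha=\alpha_l^*(\lambda)$.

\head{Proof.} By \eqref{density} and \eqref{mixture}, $b_{m,n}(\lambda)$ has
density $r(b)\phi_{m,n}(b)$, where
\begin{equation}\label{ratio}
r(b)=e^{-\lambda/2}\sum_{k=0}^\infty a_k(m,n)\frac{(\lambda b/2)^k}{k!},
\qquad a_k(m,n)=\prod_{j=0}^{k-1}\frac{m+n+2j}{m+2j}.
\end{equation}
Set $L_{m,n}(\lambda):=r(1)$. The series makes sense for all integers $m\ge1$
and $n>-m$, and it converges everywhere because $0<a_k(m,n)\le(1+|n|)^k$.

Now $\pi_\alpha/\alpha$ and $(1-\pi_\alpha)/(1-\alpha)$ are the
$\phi_{m,n}$-weighted averages of the continuous function $r$ over
$(b_{m,n}^\alpha,1)$ and $(0,b_{m,n}^\alpha)$, respectively. Hence
\begin{equation}\label{ends}
\lim_{\alpha\downarrow0}\frac{\pi_\alpha(\lambda;m,n)}{\alpha}
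=L_{m,n}(\lambda),\qquad
\lim_{\alpha\uparrow1}\frac{1-\pi_\alpha(\lambda;m,n)}{1-\alpha}
=e^{-\lambda/2}.
\end{equation}

Because
$a_{k+1}(m,n)-a_k(m,n)=\frac{n}{m+2k}\,a_k(m,n)=\frac nm\,a_k(m+2,n-2)$,
termwise differentiation gives
\begin{equation}\label{rule}
L_{m,n}'(\lambda)=\frac{n}{2m}\,L_{m+2,n-2}(\lambda),\qquad L_{m,n}(0)=1.
\end{equation}
Each factor of $a_k(m,n)$ equals $1$ if $n=0$ and is less than $1$ if $n=-1$.
For $\lambda>0$ this gives the first row below (with $m\ge2$), and each later
row follows from the one above it by integrating \eqref{rule}:
\begin{align*}
L_{m,0}(\lambda)&=1, & L_{m,-1}(\lambda)&<1;\\
L_{m,2}(\lambda)&=1+\tfrac1m\lambda,
& L_{m,1}(\lambda)&<1+\tfrac1{2m}\lambda\qquad(m\ge1);\\
L_{1,4}(\lambda)&=1+2\lambda+\tfrac13\lambda^2,
& L_{2,3}(\lambda)&<1+\tfrac34\lambda+\tfrac3{64}\lambda^2.
\end{align*}
Therefore
\[
L_{2,1}(4\lambda)<1+\lambda=L_{1,2}(\lambda),\qquad
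L_{2,3}(\tfrac83\lambda)<1+2\lambda+\tfrac13\lambda^2=L_{1,4}(\lambda).
\]

Since $\kappa_1=4$ and $\kappa_2=\frac83$, the first limit in \eqref{ends}
shows that \eqref{main} holds for $\alpha$ near $0$. Since $\kappa_l>1$, the
second shows that \eqref{main} is reversed for $\alpha$ near $1$. By
continuity there is a smallest $\alpha\in(0,1)$ at which the two sides are
equal, and this is the required $\alpha_l^*(\lambda)$.\hfill$\square$

\head{Example 2.2.} The application in [P, Example 4.4] follows at once. In
\S1.2 take $N=3$ or $5$, label the variables so that
$|\gamma_1|\ge|\gamma_2|$, suppose that $\gamma_1\ne0$, and put
$\eta=\gamma_2/\gamma_1$. If
\[
1-2\eta\rho+\eta^2\le\kappa_l(1-\rho^2),
\]
then $\Lambda\le\kappa_l\Lambda_1$. Because power increases with the
noncentrality parameter, the $t_1^2$-test is then more powerful than the
$T^2$-test at every level $0<\alpha<\alpha_l^*(\Lambda_1)$.\hfill$\square$

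\head{3. Some limitations of the comparison.} We now show that neither the
restriction $l\le2$ nor the dependence of $\alpha_l^*$ on $\lambda$ can be
removed from Proposition 2.1. The first of these facts is another consequence
of \eqref{rule}.

\head{Proposition 3.1.} For each $l\ge3$ there exists $\lambda_l\in(0,\infty)$
with the following properties. If $\lambda>\lambda_l$, the conclusion of
Proposition 2.1 holds. If $0<\lambda<\lambda_l$, then \eqref{main} is strictly
reversed for all sufficiently small $\alpha>0$. Thus the weak conjecture is
false for every $l\ge3$.

\head{Proof.} Put $D(\lambda)=L_{1,2l}(\lambda)-L_{2,2l-1}(\kappa_l\lambda)$.
By \eqref{ends} and the last paragraph of the preceding proof, it suffices to
show that $D$ is negative on some interval $(0,\lambda_l)$ and positive on
$(\lambda_l,\infty)$. By \eqref{rule}, for $0\le j\le l$,
\[
D^{(j)}(\lambda)=u_jL_{1+2j,\,2l-2j}(\lambda)
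-v_jL_{2+2j,\,2l-1-2j}(\kappa_l\lambda),
\]
where the positive constants $u_j,v_j$ are determined by $u_0=v_0=1$ and
\[
u_{j+1}=\frac{l-j}{2j+1}\,u_j,\qquad
v_{j+1}=\frac{l(2l-1-2j)}{(2l-1)(j+1)}\,v_j\qquad(0\le j<l).
\]
Consequently
\begin{equation}\label{uv}
\frac{v_{j+1}}{u_{j+1}}
=\left[1+\frac{(2l+1)\,j\,(l-1-j)}{(2l-1)(l-j)(j+1)}\right]\frac{v_j}{u_j}.
\end{equation}
Thus $v_1=u_1$ and, because $l\ge3$, $v_j>u_j$ for
$2\le j\le l$.\footnote{The bracket in \eqref{uv} equals $1$ only for $j=0$
and $j=l-1$. These exhaust the range $0\le j<l$ exactly when $l\le2$, which
explains why the polynomials in Section 2 coincide.}

Next, $D^{(l)}(\lambda)=u_l-v_lL_{2l+2,-1}(\kappa_l\lambda)$ is increasing in
$\lambda$ by \eqref{rule}. It tends to $u_l$ as $\lambda\to\infty$, since
$L_{2l+2,-1}$ is a Poisson average of the numbers
$\prod_{j<k}\big(1-\frac1{2l+2+2j}\big)$, which tend to $0$ as $k\to\infty$.
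Taylor's formula
\[
\frac{D(\lambda)}{\lambda^l}
=-\sum_{j=2}^{l-1}\frac{v_j-u_j}{j!\,\lambda^{l-j}}
+\int_0^1\frac{(1-t)^{l-1}}{(l-1)!}\,D^{(l)}(t\lambda)\,dt
\]
now shows that $D(\lambda)/\lambda^l$ increases strictly from $-\infty$ to
$u_l/l!>0$ on $(0,\infty)$. Take $\lambda_l$ to be its unique
zero.\hfill$\square$
\medskip

For the strong conjecture we instead fix $\alpha$ and let
$\lambda\downarrow0$. The case $l=1$ of the next result can be read off from
the local power calculation in [P, eqn.\ (61)]. In general the matter reduces
to a comparison of the Lorenz curves of two beta distributions. Such
comparisons are known (see Wilfling [W]), but a direct argument is included.

\head{Proposition 3.2.} For each $l\ge1$ and $\alpha\in(0,1)$, \eqref{main} is
strictly reversed for all sufficiently small $\lambda>0$. Thus
$\alpha_l^*(\lambda)\to0$ as $\lambda\downarrow0$ for $l=1,2$, and the strong
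conjecture is false for every $l\ge1$, even without its equality clause.

\head{Proof.} Both sides of \eqref{main} equal $\alpha$ at $\lambda=0$, so it
suffices to show that the right side has the larger derivative there. For a
beta variable $Y$ with lower $\alpha$-quantile $y$, put
$G(Y)=\E[Y1_{\{Y<y\}}]/\E Y$. Since $1-b_{m,n}\sim b_{n,m}$ has mean
$n/(m+n)$, \eqref{ratio} gives
\begin{align*}
\frac{\partial}{\partial\lambda}\pi_\alpha(\lambda;m,n)\Big|_{\lambda=0}
&=\frac12\int_{b^\alpha_{m,n}}^1\Big(\frac{m+n}{m}\,b-1\Big)\phi_{m,n}(b)\,db\\
&=\frac n{2m}\big[\alpha-G(b_{n,m})\big].
\end{align*}
The derivatives of the left and right sides of \eqref{main} are therefore
$l[\alpha-G(b_{2l,1})]$ and $l[\alpha-G(b_{2l-1,2})]$.

Let $Y\sim b_{2l,1}$ and $V\sim b_{2l-1,1}$ be independent, so that
$W:=YV\sim b_{2l-1,2}$ by the standard product rule for beta variables. Let
$y$ and $w$ be the lower $\alpha$-quantiles of $Y$ and $W$. The events
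$A=\{Y<y\}$ and $B=\{W<w\}$ both have probability $\alpha$, so
\[
\E[W1_A]-\E[W1_B]=\E[(W-w)(1_A-1_B)]>0.
\]
Indeed, the last integrand is nonnegative, and it is positive on the event
$\{Y>y,\,V<w\}$, which has positive probability. By independence,
\[
G(W)=\frac{\E[W1_B]}{\E W}<\frac{\E[W1_A]}{\E W}
=\frac{\E[Y1_A]}{\E Y}=G(Y),
\]
as required.\hfill$\square$

\head{4. Concluding remarks.} The weak conjecture of [P] is true exactly for
$N=3$ and $N=5$, and the strong conjecture is true for no $N$. Two questions
are not addressed here.

\subhead{The Best-Constant Problem.} For $l\ge3$, find the supremum of the
constants that can replace $\kappa_l$ so that the conclusion of Proposition
2.1 holds for every $\lambda>0$.

\subhead{The Single-Crossing Problem.} For $l=1,2$, decide whether
$\alpha_l^*(\lambda)$ is the only level in $(0,1)$ at which the two sides of
\eqref{main} agree.

\bigskip
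\centerline{\bf References}
\medskip

\noindent[A] Anderson, T. W. (2003). {\it An Introduction to Multivariate
Statistical Analysis,} 3rd ed. Wiley, New York.
\smallskip

\noindent[DGP] Das Gupta, S. and Perlman, M. D. (1974). Power of the
noncentral $F$-test: effect of additional variates on Hotelling's $T^2$-test.
{\it J. Amer. Statist. Assoc.} {\bf 69} 174--180.
\smallskip

\noindent[DLMF] {\it NIST Digital Library of Mathematical Functions,}
Chapter 13: Confluent Hypergeometric Functions.
\texttt{https://dlmf.nist.gov/13}.
\smallskip

\noindent[P] Perlman, M. D. (2019). On the feasibility of parsimonious
variable selection for Hotelling's $T^2$-test. arXiv:1910.03669.
\smallskip

\noindent[W] Wilfling, B. (1996). Lorenz ordering of power-function order
statistics. {\it Statist. Probab. Lett.} {\bf 30} 313--319.

\end{document}
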